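# Exchanging Signal and Noise: A Short Proof of the Residual-as-Teacher Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student model can use a biased teacher in two ways: it can imitate the teacher's predictions (soft matching, SM), or it can ask the teacher to fit its residuals (residual-as-teacher, RaT). For kernel ridge regression under covariate shift, Yamamoto and Wainwright proved that RaT attains the minimax rate, whereas SM is inconsistent however the student is tuned. We give a short, self-contained proof of all three bounds in their theorem, with explicit constants. The bounds for the two estimators come from one scalar equation. For the minimax lower bound, we draw the signal as a truncated copy of the noise and then exchange the two. This step needs no testing reduction and no divergence inequality.

## 1 Introduction

Training one model on the outputs of another is a standard way to compress a predictor or move it to a new population [BCN06, HVD15]. Its weakness is that the student learns the teacher's systematic errors along with everything else. Yamamoto and Wainwright [YW26] proposed the RaT estimator as a remedy, and justified it by a separation theorem for kernel methods. Hu et al. [HZS26] have since proved a separation of a similar kind for language-model distillation, with a different model and algorithm. For kernel regression under covariate shift more broadly, see [MPW22, Wan23].

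**The separation theorem and its proof:** Theorem 2 of [YW26] consists of an upper bound for RaT, a constant lower bound for SM, and a minimax lower bound matching the RaT rate. The only proof we know of is the original one (Section 5.2 and Appendices B.3 and C of that paper). It derives matrix formulas for the two risks, transfers them to feature space by push-through identities, and diagonalizes them. It then bounds the RaT bias and variance by comparing the source eigenvalues with the teacher's regularization level. The minimax bound combines Assouad's lemma [Tsy09], a Kullback–Leibler calculation and Pinsker's inequality.

**Sequence models:** In diagonal form, the problem is that of estimating a vector in an ellipsoid, for which the minimax rate is classical [Pin80, MR96]. Product priors on inscribed rectangles are central to the work of Donoho et al. [DLM90]. Ding and Mathé [DM17] give a short derivation of minimax rates that relies on the one-dimensional bounds of that work. Bounding the variance of a diagonal filter by an integral is also standard (e.g., [KVZ11]). We borrow these ideas, but invoke none of these results.

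**Our contributions:** We simplify the proof in three ways.

- We work throughout in the diagonal design that [YW26] use for their minimax bound. There the teacher and the student each divide a coefficient by a scalar, so the RaT fixed point can be read off from its definition. No matrix risk formulas are needed.
- We compare each coordinate with a single threshold $N$. The comparison between eigenvalues and teacher regularization disappears, as does the sample-size condition that supported it.
- We replace the testing argument with a symmetry: the sum of two i.i.d. variables does not reveal which is which. This symmetry is the folklore reason that $\mathbb E[X\mid X+X']=(X+X')/2$; see [AVR12] for related results. We observe that it survives truncation, and therefore gives a minimax bound over a bounded set directly.

The other two theorems of [YW26], on general excess risk and on convergence of the iteration, are independent of the separation and are not treated here.

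**Paper organization:** Section 2 defines the model and the estimators, and Section 3 states the theorem. Section 4 contains the entire proof, and Section 5 is a brief discussion. The appendix gives complements that the proof does not use.

## 2 Problem and method formulation

We recall the setting of [YW26, Section 3.3], beginning with the data and then turning to the estimators.

### 2.1 Source and target data

Let $\mathcal H$ be a reproducing kernel Hilbert space with kernel $\mathcal K$. Fix source covariates $x_1,\dots,x_n$ and target covariates $\tilde x_1,\dots,\tilde x_m$. We observe
$$y_i=f^*(x_i)+w_i,\qquad i=1,\dots,n,$$
where $f^*\in\mathcal H$ and the $w_i$ are i.i.d. with mean zero and variance $\sigma^2>0$. Write $f(x_1^n)$ and $f(\tilde x_1^m)$ for the vectors of source and target values of $f$. Error is measured by
$$\|f\|_m^2:=\frac1m\sum_{j=1}^m f(\tilde x_j)^2 .$$

Let $K_{nn}$, $K_{mm}$ and $K_{mn}$ be the source, target and target–source kernel matrices. The design has *$(\alpha,\beta)$-eigendecay* if the nonzero eigenvalues of $K_{nn}/n$ and $K_{mm}/m$ are of order $k^{-2\alpha}$ and $k^{-2\beta}$, respectively. This is the convention in force in [YW26, Section 5.2]. As there, we assume that
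$$\alpha>\tfrac12\qquad\text{and}\qquad \tfrac12<\beta<\alpha+\tfrac12 .$$

### 2.2 Soft matching and residual-as-teacher

The teacher performs ridge regression on the source covariates with a fixed parameter $\lambda>0$. The student performs ridge regression on the target covariates with a tunable parameter $\gamma>0$. For a stepsize $\eta>0$, they are described by the maps
$$T:=K_{mn}(K_{nn}+n\lambda I)^{-1},\qquad 
\operatorname{Prox}_\eta(u):=\arg\min_{f\in\mathcal H}\Big\{\frac1{2\eta}\|u-f(\tilde x_1^m)\|_2^2+\frac{m\gamma}{2}\|f\|_{\mathcal H}^2\Big\}.$$
The SM estimate is $\hat f^{\gamma}_{\rm SM}:=\operatorname{Prox}_1(Ty)$. The RaT estimate $\hat f^\gamma_{\rm RaT}$ is the solution of
$$f=\operatorname{Prox}_\eta\Big(f(\tilde x_1^m)-\eta\,T\big(f(x_1^n)-y\big)\Big).\tag{1}$$
For the design below, the proof shows that this solution exists, is unique, and does not depend on $\eta$.

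## 3 Main result

Let $\mathcal K(x,x')=\langle x,x'\rangle$ on $\mathbb R^n$. Then $\mathcal H$ consists of the functions $f_v=\langle v,\cdot\rangle$, with $\|f_v\|_{\mathcal H}=\|v\|_2$. Put $d:=\min\{m,n\}$, and choose
$$x_k=\sqrt n\,k^{-\alpha}e_k\quad(k\le n),\qquad \tilde x_k=\sqrt m\,k^{-\beta}e_k\quad(k\le d),\tag{2}$$
with any remaining target covariates equal to zero. The nonzero eigenvalues of $K_{nn}/n$ and $K_{mm}/m$ are then exactly $k^{-2\alpha}$ and $k^{-2\beta}$.

Given a radius $R>0$, define
$$N:=\Big(\frac{nR^2}{\sigma^2}\Big)^{\frac1{2\alpha+1}},\qquad 
\rho:=\frac{1}{\lambda\max\{1,N\}^{2\alpha}}\le\frac1\lambda,\qquad 
r:=\max\{0,2\beta-2\alpha\}<1 .$$

> **Theorem 1 (The separation of [YW26], with explicit constants).** For the design (2), the following bounds hold for all $m,n\ge1$ and all $\lambda,\sigma,R>0$.
>
> **RaT upper:** With $\gamma=\lambda^{-1}N^{-2(\alpha+\beta)}$,
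> $$\sup_{\|f^*\|_{\mathcal H}\le R}\mathbb E\|\hat f^\gamma_{\rm RaT}-f^*\|_m^2\le\Big(2+\rho+\frac1{1-r}\Big)R^2N^{-2\beta}.\tag{3a}$$
>
> **SM lower:**
> $$\sup_{\|f^*\|_{\mathcal H}\le R}\ \inf_{\gamma>0}\ \mathbb E\|\hat f^\gamma_{\rm SM}-f^*\|_m^2\ge\Big(\frac{\lambda}{1+\lambda}\Big)^2R^2.\tag{3b}$$
>
> **Minimax lower:** If the noise is Gaussian and $N\le d$, then every estimator $\hat f$ satisfies
> $$\sup_{\|f^*\|_{\mathcal H}\le R}\mathbb E\|\hat f-f^*\|_m^2\ge\frac{\kappa}{4^\beta(2\alpha+1)}\,R^2\min\{N^{-2\beta},1\},\tag{3c}$$
> where $\kappa>0$ is an absolute constant.

The proof is in Section 4.

**Comparison with the original statement:** Since $N^{-2\beta}=(\sigma^2/(nR^2))^{2\beta/(2\alpha+1)}$, the rate and the choice of $\gamma$ are those of [YW26]. For $m=n$, the condition $N\le d$ is their condition $n\ge(R^2/\sigma^2)^{1/(2\alpha)}$. After bounding $\rho$ by $1/\lambda$, all three constants are independent of $(n,R,\sigma^2)$, as their theorem requires.

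Their hypotheses $R\ge1$ and $n\ge\lambda^{-1-1/(2\alpha)}$ are not needed. Under the standing assumption $\gamma\le\lambda^{\beta/\alpha}$ of their proof, which is equivalent to $\lambda N^{2\alpha}\ge1$, we have $\rho\le1$. The constant in (3a) is then free of $\lambda$ as well.

The original proof of the minimax bound also takes the noise to be Gaussian. Appendix A.1 shows that moment assumptions alone would not suffice.

## 4 Proof of Theorem 1

We first compute the two estimators, and then prove the three bounds in order.

### 4.1 The estimators in coordinates

Write $f^*=f_{v^*}$. By (2), we have $\|f_v\|_m^2=\sum_{k\le d}k^{-2\beta}v_k^2$. Moreover, $y=f_z(x_1^n)$, where
$$z_k:=v_k^*+k^\alpha w_k/\sqrt n .$$

The teacher and the student act on each coefficient separately.

- The nonzero entries of $T$ are $T_{kk}=\sqrt{m/n}\;k^{\alpha-\beta}/(1+\lambda k^{2\alpha})$ for $k\le d$. So $T$ maps the source values of $f_b$ to the target values of the function with coefficients $b_k/(1+\lambda k^{2\alpha})$.
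- Applied to the target values of $f_b$, the map $\operatorname{Prox}_\eta$ minimizes $\sum_{k\le d}k^{-2\beta}(v_k-b_k)^2+\eta\gamma\|v\|_2^2$. It returns the coefficients $b_k/(1+\eta\gamma k^{2\beta})$ for $k\le d$, and zero for $k>d$.

Thus both estimators have zero coefficients beyond $d$. For $k\le d$, equation (1) reads
$$(1+\eta\gamma k^{2\beta})\,v_k=v_k-\eta\,\frac{v_k-z_k}{1+\lambda k^{2\alpha}} .$$
Solving this equation for RaT, and composing the two maps for SM, we obtain
$$\hat v^{\rm RaT}_k=\frac{z_k}{1+q_k},\qquad \hat v_k^{\rm SM}=\frac{z_k}{1+\lambda k^{2\alpha}+q_k},\qquad\text{where } q_k:=\gamma k^{2\beta}(1+\lambda k^{2\alpha}).\tag{4}$$

### 4.2 Proof of the RaT bound (3a)

The variable $z_k$ has mean $v_k^*$ and variance $\sigma^2k^{2\alpha}/n$, and $\sigma^2/n=R^2N^{-2\alpha-1}$. Hence
$$\mathbb E\|\hat f^\gamma_{\rm RaT}-f^*\|_m^2=\sum_{k\le d}\frac{k^{-2\beta}q_k^2}{(1+q_k)^2}\,(v_k^*)^2+R^2N^{-2\beta}\cdot\frac1N\sum_{k\le d}\frac{(k/N)^{2\alpha-2\beta}}{(1+q_k)^2}.\tag{5}$$
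For the stated $\gamma$, we have $q_k=\gamma k^{2\beta}+(k/N)^{2\alpha+2\beta}$.

Consider the weight on $(v_k^*)^2$ in the first sum. If $k\ge N$, it is at most $N^{-2\beta}$. If $k<N$, then $N>1$, and the weight is at most
$$k^{-2\beta}q_k\le\gamma+N^{-2\beta}=(1+\rho)N^{-2\beta}.$$
So the first sum is at most $(1+\rho)R^2N^{-2\beta}$.

Define $g(t):=t^{-r}$ for $0<t\le1$ and $g(t):=t^{-2}$ for $t>1$. The $k$th term of the second sum is at most $g(k/N)$. For $k\le N$ this follows from $q_k\ge0$. For $k>N$ it follows from $q_k\ge(k/N)^{2\alpha+2\beta}$ and $2\alpha+6\beta\ge2$. Since $g$ is nonincreasing,
$$\frac1N\sum_{k\ge1}g(k/N)\le\int_0^\infty g(t)\,dt=\frac1{1-r}+1 .$$
Substituting these two bounds into (5) gives (3a).

### 4.3 Proof of the SM bound (3b)

Take $v^*=Re_1$. By (4), we have $\mathbb E\,\hat v_1^{\rm SM}\le R/(1+\lambda)$ for every $\gamma>0$. Keeping only the first coordinate of the error gives
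$$\mathbb E\|\hat f_{\rm SM}^\gamma-f^*\|_m^2\ge\big(R-\mathbb E\,\hat v_1^{\rm SM}\big)^2\ge\Big(\frac{\lambda R}{1+\lambda}\Big)^2 .$$

### 4.4 Proof of the minimax bound (3c)

Set $M:=\lceil N\rceil\le d$ and $a:=(nR^2/M^{2\alpha+1})^{1/2}\le\sigma$. The numbers $s_k:=ak^\alpha/\sqrt n$ satisfy
$$\frac{R^2}{2\alpha+1}\le\sum_{k\le M}s_k^2\le R^2,\tag{6}$$
because $\int_0^M t^{2\alpha}dt\le\sum_{k\le M}k^{2\alpha}\le M^{2\alpha+1}$.

Let $\xi,\xi'\sim\mathcal N(0,I_n)$ and $\zeta\sim\mathcal N(0,(\sigma^2-a^2)I_n)$ be independent. Generate the noise and the signal by
$$w:=a\xi+\zeta,\qquad v_k^*:=s_k\,\xi_k'\,\mathbf 1\{|\xi'_k|\le1,\ k\le M\}.$$
Then $w\sim\mathcal N(0,\sigma^2I_n)$ is independent of $v^*$, and (6) ensures that $\|v^*\|_2\le R$ always. The worst-case risk of $\hat f$ is therefore at least its average risk in this experiment.

Put $\hat v_k:=k^\beta\hat f(\tilde x_k)/\sqrt m$, which is a function of $y$. Fix $k\le M$. On the event $E_k:=\{|\xi_k|\le1,\ |\xi_k'|\le1\}$, we have
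$$v_k^*=s_k\xi_k'\qquad\text{and}\qquad y_k=a(\xi_k+\xi_k')+\zeta_k .$$

Now *exchange $\xi_k$ and $\xi_k'$*. This preserves the joint law of $(\xi,\xi',\zeta)$ and the event $E_k$. On $E_k$ it also leaves the whole vector $y$ unchanged, and hence $\hat v_k$. So $(\hat v_k-s_k\xi_k')^2\mathbf 1_{E_k}$ and $(\hat v_k-s_k\xi_k)^2\mathbf 1_{E_k}$ have the same expectation. Averaging them and using $(A^2+B^2)/2\ge(A-B)^2/4$, we find that
$$\mathbb E(\hat v_k-v_k^*)^2\ \ge\ \mathbb E\Big[\frac{(\hat v_k-s_k\xi_k')^2+(\hat v_k-s_k\xi_k)^2}{2}\,\mathbf 1_{E_k}\Big]\ \ge\ \kappa s_k^2,$$
where $\kappa:=\frac14\mathbb E[(\xi_1-\xi_1')^2\mathbf 1_{E_1}]>0$. Summing over $k$ yields
$$\mathbb E\|\hat f-f^*\|_m^2\ \ge\ \sum_{k\le M}k^{-2\beta}\,\mathbb E(\hat v_k-v_k^*)^2\ \ge\ \kappa M^{-2\beta}\sum_{k\le M}s_k^2.\tag{7}$$
The bound (3c) follows from (6) and $M\le2\max\{N,1\}$. ∎

## 5 Discussion

Formula (4) shows where the separation comes from. In RaT, the teacher's parameter $\lambda$ enters only through $q_k$, which the student can make small by decreasing $\gamma$. In SM, there is an additional term $\lambda k^{2\alpha}$ that no choice of $\gamma$ removes.

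The exchange argument shows why RaT cannot be improved by more than a constant factor. The ball of radius $R$ is large enough for the signal to imitate the noise on about $N$ coordinates, and no estimator can then tell them apart.

Like the original proof, ours needs the source and target designs to share an eigenbasis. We do not address designs without this property.

## References

- [AVR12] E. Akyol, K. Viswanatha and K. Rose. On conditions for linearity of optimal estimation. *IEEE Trans. Inform. Theory* 58, 2012.
- [BCN06] C. Bucilă, R. Caruana and A. Niculescu-Mizil. Model compression. *Proc. KDD*, 2006.
- [DLM90] D. L. Donoho, R. C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18:1416–1437, 1990.
- [DM17] L. Ding and P. Mathé. Minimax rates for statistical inverse problems under general source conditions. arXiv:1707.01706.
- [HVD15] G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531.
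- [HZS26] H. Hu, Y. Zhang and D. Simchi-Levi. Iterative calibration and learning: Mitigating teacher bias in LLM distillation without target-domain reward feedback. arXiv:2609.17474.
- [KVZ11] B. T. Knapik, A. W. van der Vaart and J. H. van Zanten. Bayesian inverse problems with Gaussian priors. arXiv:1103.2692.
- [MPW22] C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. arXiv:2205.02986.
- [MR96] B. A. Mair and F. H. Ruymgaart. Statistical inverse estimation in Hilbert scales. *SIAM J. Appl. Math.* 56:1424–1444, 1996.
- [Pin80] M. S. Pinsker. Optimal filtration of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16, 1980.
- [Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- [Wan23] K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160.
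- [YW26] K. Yamamoto and M. J. Wainwright. Residual-as-Teacher: Mitigating bias propagation in student–teacher estimation. arXiv:2603.25466.

## A Complements

### A.1 The rank and noise conventions

Consider any design for which the RaT rate holds for all $R\ge1$. In such a design, source values must determine target values. Otherwise some $f$ of unit norm vanishes on the source covariates and has $\|f\|_m>0$. The functions $\pm Rf$ then generate the same data, so the worst-case risk is at least $R^2\|f\|_m^2$. This contradicts the rate as $R\to\infty$.

It follows that $K_{mm}$ has rank at most $n$. When $m>n$, eigendecay can therefore refer only to its nonzero eigenvalues.

It also follows that the minimax bound cannot hold for every noise law at every noise level. Eigendecay gives $|f^*(x_i)|\le CR\sqrt n$ for a constant $C$. If $w_i=\pm\sigma$ with $\sigma>CR\sqrt n$, then $w_i=\sigma\operatorname{sign}(y_i)$. The source values, and hence the target values, can be recovered exactly.

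### A.2 Non-Gaussian noise

Outside this low-signal regime, the exchange argument applies to every noise law, including discrete ones. Let $w=\sigma\xi$, where the $\xi_k$ are i.i.d. with mean zero and variance one, and let $\xi'$ be an independent copy of $\xi$. Since $\mathbb E(\xi_1-\xi_1')^2=2$, we can fix $b\ge1$, depending only on the law of $\xi_1$, such that
$$\mathbb E\big[(\xi_1-\xi_1')^2\,\mathbf 1\{|\xi_1|\le b,\ |\xi_1'|\le b\}\big]\ge1.$$

Suppose that $nR^2\ge b^2\sigma^2$ and $N\le d$. Repeat Section 4.4 with $a=\sigma$, $\zeta=0$, truncation level $b$ in place of $1$, and $M=\lfloor Nb^{-2/(2\alpha+1)}\rfloor\in[1,N]$. In place of (6), we have
$$\frac{R^2}{2^{2\alpha+1}(2\alpha+1)}\le b^2\sum_{k\le M}s_k^2\le R^2 .$$
So $\|v^*\|_2\le R$ still holds, and (7) holds with $\kappa\ge1/4$. Every estimator therefore has worst-case risk at least
$$\frac{R^2N^{-2\beta}}{2^{2\alpha+3}(2\alpha+1)\,b^2}.$$

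### A.3 Commuting designs

The theorem of [YW26] asserts the existence of one design. Their proof of its first two bounds covers every finite-dimensional feature map whose source and target second-moment matrices share an eigenbasis, with eigenvalues $\mu_k\asymp k^{-2\alpha}$ and $\nu_k\asymp k^{-2\beta}$. Our proof covers these designs too.

Work in the common eigenbasis, and let $z$ be the least-squares coefficient vector of the source data. Then $z_k$ has mean $v_k^*$ and variance $\sigma^2/(n\mu_k)$. Ridge regression depends on $y$ only through $z$, so (4) holds with $k^{2\alpha}$ and $k^{2\beta}$ replaced by $1/\mu_k$ and $1/\nu_k$.

This replacement changes $q_k$ by a bounded factor, and hence changes each term of (5) by a bounded factor. So (3a) holds up to a constant. The argument of Section 4.3 gives (3b) with the constant $\nu_1\lambda^2/(\mu_1+\lambda)^2$.
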